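# The Exact Penalty Range and Sharp Error Bounds for Segmentation of Dependent Compositional and Categorical Time Series

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Signals with values in the probability simplex can be segmented by minimizing an entropy cost plus a penalty $\beta_n$ per change. Truong and Runge (2024) state that this estimator is consistent for $n^{h-1}\ll\beta_n\ll n$ when sums of $m$ consecutive noise terms have variance $O(m^h)$. We show that this statement fails for every $h\in[1,2)$, and that the necessary and sufficient condition is $n^{1/(3-h)}\ll\beta_n\ll n$. We also find the exact range under moment bounds of any order $q\ge2$. These results follow from a finite-sample theorem that allows many changes, small jumps, large alphabets and zero probabilities. Its bound on the probability of miscounting the changes is minimax up to a constant factor. Its localization bound is also sharp, apart from a logarithmic factor when $(q,h)=(2,1)$. For $h>1$, the theorem extends to penalties that depend on segment lengths, which recover the whole range $n^{h-1}\ll\beta_n\ll n$ and detect weaker changes.

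**Keywords:** change-point detection | compositional time series | long-range dependence | minimal penalty

## 1 | Introduction

Change-point detection divides a time series into stretches on which some feature of its distribution stays fixed. A common approach minimizes a sum of segment costs plus a penalty, which dynamic programming does exactly (Jackson et al. 2005). The statistical difficulty lies in the penalty. It must exceed the gain from fitting noise and stay below the gain from fitting a true change.

This study concerns compositional signals, whose observations are vectors of proportions. One-hot encoded categorical signals are a special case. For independent categorical or multinomial data, guarantees were obtained by Cleynen and Lebarbier (2017) and by Wang, Zou, and Yin (2018). Truong and Runge (2024) allow dependence and assume only that the noise summed over $m$ consecutive indices has variance $O(m^h)$, with $1\le h<2$. Their Theorem 1, which they derive from Lavielle (1999), asserts that the entropy-cost estimator is consistent whenever
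$$\beta_n/n\to0\quad\text{and}\quad\beta_n/n^{h-1}\to\infty.\tag{1}$$
It treats a fixed number of fixed changes and gives no rate.

Condition (1) accounts for fluctuations over intervals of length comparable to $n$. However, the estimator also searches over short intervals. The variance assumption permits runs of one symbol of length about $n^{1/(3-h)}$, and isolating such a run lowers the cost by the order of its length. Since $(h-1)(3-h)<1$, this gain is much larger than $n^{h-1}$.

This paper makes three contributions:

- We bound the counting and localization errors in finite samples. The constants do not depend on the alphabet, the number of changes or the distance to the boundary of the simplex.
- We disprove the sufficiency of (1), determine the exact range of consistent penalties, and give a length-dependent penalty that recovers range (1).
- We prove matching lower bounds that hold for all estimators.

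Section 2 gives the model and the guarantees. Section 3 compares them with earlier work and shows that they are sharp. Proofs are in the appendices.

## 2 | A Model for Dependent Compositional Signals

### 2.1 | Model

Let $y_1,\dots,y_n$ take values in the simplex $\Delta^{D-1}$, and let $0=t_0^\star<\dots<t_{K^\star+1}^\star=n$. Intervals are sets of consecutive integers. The $k$th regime is $I_k=(t_{k-1}^\star,t_k^\star]$, of length $n_k$, and
$$\mathbb E y_t=p_k\quad\text{for }t\in I_k,\qquad p_k\ne p_{k+1}.$$
Write $d(u,v)=\|\sqrt u-\sqrt v\|_2$ for the Hellinger distance. The size and the spacing of the $j$th change are
$$\delta_j=d(p_j,p_{j+1}),\qquad \ell_j=\min(n_j,n_{j+1}).$$

An interval is *homogeneous* if it lies in one regime. For $I\subset I_k$, set
$$S_I=\sum_{t\in I}(y_t-p_k),\qquad \|S_I\|^2=\sum_{i:\,p_{k,i}>0}\frac{S_{I,i}^2}{p_{k,i}}.$$
Coordinates with $p_{k,i}=0$ vanish almost surely on $I_k$.

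**Assumption 1.** For some $q\ge2$, $h\in[1,2)$ and $\sigma>0$, every homogeneous interval satisfies
$$\mathbb E\|S_I\|^q\le(\sigma^2|I|^h)^{q/2}.\tag{2}$$

No stationarity or mixing is required. For example, uncorrelated observations satisfy (2) with $q=2$, $h=1$ and $\sigma^2=D-1$.

A *fixed design* is a sequence of such models in which $D$, $K^\star$, the $p_k$ and $(q,h,\sigma)$ do not depend on $n$, and $\liminf_n\min_k n_k/n>0$. The law of the noise may depend on $n$. An estimator is *consistent* if $\mathbb P(\widehat K=K^\star)\to1$ and $\max_j|\widehat t_j-t_j^\star|/n\to0$ in probability.

**Remark 1.** Truong and Runge assume a bound $C(p)|I|^h$ on the second moment of $\sum_{t\in I}(y_t-\mathbb Ey_t)^\top\log p$, a sum that is defined when $p$ has positive entries. In a fixed design, this is equivalent to Assumption 1 with $q=2$. Taking $p\propto(1,\dots,e,\dots,1)$ isolates one coordinate of $S_I$, because the coordinates sum to zero. Conversely, any interval is a union of at most $K^\star+1$ homogeneous ones.

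### 2.2 | The Estimator

For an interval $I$ with empirical mean $\bar y_I$, define
$$c(I,u)=-\sum_{t\in I}y_t^\top\log u,\qquad c(I)=\min_{u\in\Delta^{D-1}}c(I,u)=c(I,\bar y_I),$$
where $0\log0=0$. Call $\pi:(0,\infty)\to(0,\infty)$ *admissible* if $\pi(m)$ is non-increasing and $m\pi(m)$ is non-decreasing.

**Definition 1.** For an admissible $\pi$, let $(\widehat K,\widehat t_1,\dots,\widehat t_{\widehat K})$ be any minimizer of
$$\sum_{k=0}^{K}\Big[c\big((t_k,t_{k+1}]\big)+\pi(t_{k+1}-t_k)\Big]\tag{3}$$
over all $K\ge0$ and $0=t_0<\dots<t_{K+1}=n$.

The constant penalty $\pi\equiv\beta$ gives the estimator of Truong and Runge. For any $\pi$, the criterion is additive over segments, so the recursion of Jackson et al. (2005) minimizes it in $O(Dn^2)$ operations.

### 2.3 | Theoretical Study

The probability of error is governed by
$$\mathcal R_n(\pi)=\sum_{\substack{m\in\{1,2,4,\dots\}\\ \pi(m)\le m\le n}}\frac nm\left(\frac{\sigma^2m^{h-1}}{\pi(m)}\right)^{q/2}.\tag{4}$$
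Throughout, $C$ denotes a positive constant that depends only on $(q,h)$ and may change from line to line.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds, that $\pi$ is admissible with $C_0\pi(n)\le n$, and that
$$\ell_j\delta_j^2\ge C_0\,\pi(\ell_j)\qquad\text{for }j=1,\dots,K^\star.\tag{5}$$
Then there is an event $\mathcal E$ on which $\widehat K=K^\star$, with the following properties.

(i) If $\pi$ is constant or $h>1$, then $\mathbb P(\mathcal E^c)\le C\,\mathcal R_n(\pi)$.

(ii) For every $j$ and every integer $r\ge1$,
$$\mathbb P\big(\mathcal E,\ |\widehat t_j-t_j^\star|\ge r\big)\le C\kappa\left(\frac{\sigma^2}{\delta_j^2\,r^{2-h}}\right)^{q/2}.\tag{6}$$
Here $\kappa=1$ if $(q,h)\ne(2,1)$, and $\kappa=\min\{\log^2(2r),\delta_j^{-2}\}$ otherwise.

For $q=2$ and a constant penalty $\beta\ge1$, part (i) gives
$$\mathbb P(\widehat K\ne K^\star)\le C\sigma^2n/\beta^{3-h},$$
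however many changes there are. The alphabet enters the bounds only through $\sigma$.

The next result replaces condition (1). Define
$$b_n=\begin{cases}n^{2/(2+q(2-h))}&\text{if }q(h-1)<2,\\ (n\log n)^{h-1}&\text{if }q(h-1)=2,\\ n^{h-1}&\text{if }q(h-1)>2.\end{cases}$$

**Corollary 1 (Exact penalty range).** Fix $(q,h)$. The estimator with constant penalty $\beta_n$ is consistent in every fixed design satisfying Assumption 1 if and only if
$$\beta_n/n\to0\quad\text{and}\quad\beta_n/b_n\to\infty.$$
In that case, $\max_j|\widehat t_j-t_j^\star|=O_{\mathbb P}(1)$.

Under the assumption of Truong and Runge, $q=2$ and $b_n=n^{1/(3-h)}$. Condition (1) is sufficient for a constant penalty exactly when $q(h-1)>2$. Charging more for short segments removes the need for these higher moments.

**Corollary 2 (Recovering the wider range).** Consider a fixed design satisfying Assumption 1, and let $\pi(m)=\beta_n n/m$ with $\beta_n$ satisfying (1). If $(q,h)=(2,1)$, assume also that $\beta_n/\log^2n\to\infty$. Then the estimator is consistent and $\max_j|\widehat t_j-t_j^\star|=O_{\mathbb P}(1)$.

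## 3 | Sharpness of the Guarantees

### 3.1 | Related Work on Detection and Localization

For a known, fixed number of changes, localization errors of order one under strong dependence go back to Lavielle (1999). Lavielle and Moulines (2000) treat least squares, including shrinking jumps. For independent data, finite-sample guarantees for penalized least squares are given by Garreau and Arlot (2018), Wang, Yu, and Rinaldo (2020) and Verzelen et al. (2023). The last paper attains the optimal sub-Gaussian rates with a length-dependent penalty. We borrow that idea, together with the method of comparing the minimizer with local modifications of itself.

The closest results under dependence concern other procedures. Cho and Kirch (2022) study a two-stage method for scalar signals whose penalty must dominate the largest squared standardized noise sum; see also Kühn (2001). Their localization rate for $h=1$ and $q>2$ agrees with the one implied by (6). Kutta, Dette, and Wang (2025) use polynomially weighted scans in Banach spaces. They assume a Hölderian invariance principle and obtain bounds on interval lengths that grow with $n$. Both papers note the lack of optimality results for dependent noise.

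These results do not cover the entropy cost, whose logarithms are unbounded near the boundary of the simplex. They also do not identify which penalties are necessary under (2).

### 3.2 | A Stationary Counterexample

The failure of (1) does not require a noise law that varies with $n$. The following example uses a zero-sum variant of the heavy-tailed renewal processes of Taqqu and Levy (1986).

**Proposition 1.** For every $h\in[1,2)$, there is a stationary binary sequence that satisfies Assumption 1 with $q=2$ and has the following property. If it forms the first regime of a fixed design, and the constant penalty satisfies $\beta_n=o(n^{1/(3-h)})$, then $\widehat K\to\infty$ in probability.

Thus any $\beta_n=n^a$ with $h-1<a<1/(3-h)$ contradicts Theorem 1 of Truong and Runge (2024). This has no bearing on their optimization algorithm.

### 3.3 | Lower Bounds for All Estimators

Fix $n$, $D\ge2$ and $(q,h,\sigma)$. Let $\mathcal P(\pi)$ be the class of laws that satisfy Assumption 1 and (5).

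**Theorem 2.**

(i) Let $\pi$ be admissible, with $n\ge\max\{4,2^{10}C_0\pi(n)\}$. Every estimator $\widetilde K$ satisfies
$$\sup_{P\in\mathcal P(\pi)}P(\widetilde K\ne K^\star)\ge C^{-1}\min\{1,\mathcal R_n(\pi)\}.$$

(ii) Let $0<\delta\le1/6$, and let $K,r\ge1$ be integers with $\ell=\lfloor n/(K+1)\rfloor\ge4r$. Consider the laws satisfying Assumption 1 with exactly $K$ changes, all of size $\delta$ and spacing at least $\ell/2$. Over this class, every estimator of the locations satisfies
$$\sup_PP\Big(\max_j|\widetilde t_j-t_j^\star|\ge r\Big)\ge C^{-1}\min\left\{1,\ K\left(\frac{\sigma^2}{\delta^2r^{2-h}}\right)^{q/2}\right\}.$$

Both bounds remain valid for binary categorical data when $\sigma$ exceeds a constant depending only on $q$.

Whenever Theorems 1(i) and 2(i) both apply, the minimax probability of miscounting over $\mathcal P(\pi)$ is of order $\min\{1,\mathcal R_n(\pi)\}$, and Definition 1 attains it. Part (ii) matches the sum of (6) over $j$, up to $\kappa$.

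**Remark 2.** Fix $q=2$, $h>1$ and $\sigma$, and take $\pi(m)=\Gamma_nm^{h-2}/C_0$ with $1\le\Gamma_n\le n\log^2n$. Condition (5) becomes $\delta_j^2\ell_j^{3-h}\ge\Gamma_n$. All terms of (4) are equal, so $\mathcal R_n(\pi)\asymp n\log n/\Gamma_n$. Uniformly consistent counting over this class is therefore possible if and only if $\Gamma_n/(n\log n)\to\infty$. For regimes of length proportional to $n$, this covers jumps with $\delta_j^2\gg n^{h-2}\log n$. The guarantee for a constant penalty requires $\delta_j^2\gg n^{(h-2)/(3-h)}$.

## 4 | Conclusion

We have determined which constant penalties make entropy-cost segmentation consistent under a moment bound on partial sums, and we have given finite-sample error bounds with matching converses. The constants are not optimized. Two gaps remain at $h=1$. When $q=2$ and the jumps shrink, the factor $\kappa$ separates the upper and lower localization bounds. For non-constant penalties, we prove Corollary 2 but not the bound of Theorem 1(i).

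## Appendix A: A Deterministic Guarantee

### A.1 | Inequalities for the Cost

We use the standard bounds $d^2\le\mathrm{KL}\le\log(1+\chi^2)$, the convexity of $d^2(\cdot,p)$ and $\mathrm{KL}(\cdot\|p)$, and the identity $c(I,u)=c(I)+|I|\,\mathrm{KL}(\bar y_I\|u)$.

For $I\subset I_k$, let $G(I)=|I|\,\mathrm{KL}(\bar y_I\|p_k)$, with $G(\emptyset)=0$. Since $d^2(u,p_k)\le2d^2(\bar y_I,u)+2d^2(\bar y_I,p_k)$, every $u$ satisfies
$$c(I,u)-c(I,p_k)\ge\tfrac12|I|\,d^2(u,p_k)-2G(I).\tag{A1}$$

To control the logarithms, we mix fitted vectors with true ones, a device familiar from Birgé and Massart (1993). Here the mixing weight must be small.

**Lemma 1.** Let $u,v,p\in\Delta^{D-1}$ with $\mathrm{KL}(u\|p)<\infty$. Let $0<\theta\le1/2$ and $0<\lambda\le1$. Put $w=(1-\theta)v+\theta p$ and $\zeta=\sum_{i:\,w_i<p_i/16}p_i$. Then
$$\mathrm{KL}(v\|w)\le2\theta\,d^2(v,p),\tag{A2}$$
$$\sum_iu_i\log\frac{p_i}{w_i}\le\frac{\mathrm{KL}(u\|p)+\theta^{-\lambda}\zeta}{\lambda}+25\,d^2(v,p).\tag{A3}$$

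*Proof.* Discard the coordinates with $w_i=0$, on which $u$, $v$ and $p$ vanish. Since $w_i\ge\theta(v_i+p_i)$,
$$\chi^2(v\|w)\le\theta\sum_i\frac{(v_i-p_i)^2}{v_i+p_i}\le2\theta\,d^2(v,p),$$
which gives (A2). By Jensen's inequality and $\log x\le x-1$,
$$\lambda\sum_iu_i\log\frac{p_i}{w_i}-\mathrm{KL}(u\|p)\le\sum_i\Big[p_i(p_i/w_i)^\lambda-p_i+\lambda(w_i-p_i)\Big].$$
If $w_i<p_i/16$, the summand is at most $p_i\theta^{-\lambda}$. Otherwise, $x^\lambda\le1+\lambda(x-1)$ bounds it by $\lambda(p_i-w_i)^2/w_i\le25\lambda(\sqrt{p_i}-\sqrt{w_i})^2$. Finally, $d^2(w,p)\le d^2(v,p)$ by convexity. □

### A.2 | The Good Event

Call a homogeneous interval *anchored* at $t_j^\star$ if it has the form $(a,t_j^\star]$ or $(t_j^\star,b]$. Let $B_k$ be $I_k$ with $\lfloor n_k/4\rfloor$ points removed at each end. Put $\pi_j=\pi(\max(n_j,n_{j+1}))$ and $\epsilon=10^{-3}$. The event $\mathcal E$ is defined by two conditions:

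- **(E1)** $G(I)\le\epsilon\pi(|I|)$ for every nonempty homogeneous $I$.
- **(E2)** For every $j$, we have $\max\{G(B_j),G(B_{j+1})\}\le\epsilon\pi_j$, and $G(I)\le\epsilon(\pi_j+|I|\delta_j^2)$ for all $I$ anchored at $t_j^\star$.

**Proposition 2.** There is an absolute constant $C_0$ such that (5) and $\mathcal E$ imply $\widehat K=K^\star$. Moreover, suppose that the interval $A_j$ between $\widehat t_j$ and $t_j^\star$ is nonempty. Then it lies in a regime $I_i$ with $i\in\{j,j+1\}$, and for every $\lambda\in(0,1]$,
$$|A_j|\delta_j^2\le\frac{64}{\lambda}N_j,\qquad N_j:=G(A_j)+\Big(\frac{|A_j|}{n_i}\Big)^{1-\lambda}G(B_i).\tag{A4}$$

*Proof.* Let $\eta\le1/10$ be an absolute constant chosen in Step 4, and set $C_0=400/\eta^2$. The constants in $O(\cdot)$ are absolute and independent of $\eta$ and $\lambda$. Let $\widehat u_t$ be the empirical mean of the estimated segment containing $t$.

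**Step 1: coarse localization.** Let $s_j$ be an estimated boundary nearest to $t_j^\star$, counting $0$ and $n$ as boundaries. We claim that $|s_j-t_j^\star|<\eta\ell_j$.

Suppose not, and set $\rho=\lceil\eta\ell_j\rceil$ and $r=\lceil\rho/2\rceil$. Cut the estimated segment around $t_j^\star$ at $t_j^\star-r$, $t_j^\star$ and $t_j^\star+r$. This gives at most four nonempty pieces, each of length at least $\rho/3$. The penalty thus rises by at most $12\pi(\ell_j)/\eta$.

Fit $p_j$ and $p_{j+1}$ on the two middle pieces, and keep the old fit elsewhere. Every $u$ satisfies
$$d^2(u,p_j)+d^2(u,p_{j+1})\ge\delta_j^2/2.\tag{A5}$$
By (A1), (E2) and (5), the cost falls by at least
$$\frac{r\delta_j^2}{4}-4\epsilon(\pi_j+r\delta_j^2)\ge\frac{r\delta_j^2}{8}-\pi(\ell_j)\ge\Big(\frac{25}{\eta}-1\Big)\pi(\ell_j).$$
This contradicts optimality and proves the claim.

**Step 2: a competing segmentation.** Set $s_0=0$, $s_{K^\star+1}=n$ and $J_k=(s_{k-1},s_k]$. Let $A_j$ be the interval between $s_j$ and $t_j^\star$, and put $x_j=|A_j|\delta_j^2$. Since $s_j$ is a nearest boundary, $A_j$ and its mirror image across $t_j^\star$ lie in one estimated segment. By Step 1, the mirror images are pairwise disjoint.

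Let $\mathcal S$ be the set of $k$ for which $J_k$ contains at least two estimated segments, and let $\Pi_k$ be the total penalty of those segments. Define
$$\mathcal M_0=\{1\le j\le K^\star:\ j\in\mathcal S\ \text{ or }\ j+1\in\mathcal S\ \text{ or }\ x_j>\pi_j\}.$$
Fix any $\mathcal M$ with $\mathcal M_0\subset\mathcal M\subset\{1,\dots,K^\star\}$. The competitor has boundary $t_j^\star$ for $j\in\mathcal M$, boundary $s_j$ for $j\notin\mathcal M$, and no others.

Denote its segments by $J_k'$, and put $R_k=J_k\cap J_k'$. The intervals $J_k$, $J_k'$ and $R_k$ contain $J_k\cap I_k\supset B_k$, and their lengths lie in $[0.8n_k,1.2n_k]$. The sets $R_k$, together with the $A_j$ for $j\in\mathcal M$, partition $(0,n]$.

With both sums taken over $j\in\{k-1,k\}\cap\mathcal M$, put
$$\theta_k=\frac1{n_k}\sum_j|A_j|,\qquad X_k=\sum_jx_j.$$
For these $j$, condition (5) gives $\pi(n_k)/n_k\le\pi(\ell_j)/\ell_j\le\eta\delta_j^2$. Hence
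$$\theta_k\le2\eta,\qquad\theta_k\pi(n_k)\le\eta X_k.\tag{A6}$$
On $J_k'$ we fit $w_k=p_k$ if $k\in\mathcal S$, and $w_k=(1-\theta_k)\bar y_{R_k}+\theta_kp_k$ otherwise.

**Step 3: the means for $k\notin\mathcal S$.** Let $U$ be $J_k$ or $R_k$. It is the disjoint union of $J_k\cap I_k$ and some of $A_{k-1},A_k$. By convexity and the triangle inequality,
$$|U|\,d^2(\bar y_U,p_k)\le G(J_k\cap I_k)+2\sum_{j\in\{k-1,k\}}\big(G(A_j)+x_j\big),$$
where terms with $j=0$ or $j=K^\star+1$ are zero. The right side is $O(\pi(n_k)+X_k)$. This follows from (E1), (E2) and the bound $x_j\le\pi_j\le\pi(n_k)$ for $j\notin\mathcal M$. Then (A6) gives
$$\theta_kn_k\,d^2(\bar y_U,p_k)=O(\eta X_k).\tag{A7}$$

Also, $w_k\ge\bar y_{B_k}/3$ coordinatewise. Thus $w_{k,i}<p_{k,i}/16$ implies $\bar y_{B_k,i}<p_{k,i}/4$, and
$$\sum_{i:\,w_{k,i}<p_{k,i}/16}p_{k,i}\le4d^2(\bar y_{B_k},p_k)\le8G(B_k)/n_k.\tag{A8}$$

**Step 4: comparison.** We bound the new criterion minus the old one in four parts.

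*(a) Penalties.* If $k\in\mathcal S$, then $J_k'=I_k$ and $\Pi_k\ge2\pi(1.2n_k)\ge\frac53\pi(n_k)$. The change is therefore at most $-0.4\Pi_k$. If $k\notin\mathcal S$, admissibility and (A6) give
$$\pi(|J_k'|)-\pi(|J_k|)\le\pi(|J_k|)\,\theta_kn_k/|J_k'|=O(\eta X_k).$$

*(b) Cost on $R_k$ for $k\notin\mathcal S$.* The old fit is constant there, so it costs at least $c(R_k)$. By (A2) and (A7), the new fit costs at most $c(R_k)+O(\eta X_k)$.

*(c) Cost on $R_k$ for $k\in\mathcal S$.* Here $R_k=J_k\cap I_k$. By the mirror property, each estimated segment $J\subset J_k$ has $|J\cap I_k|\ge|J|/2$. Hence (E1) gives $G(J\cap I_k)\le2\epsilon\pi(|J|)$. By (A1), the change is at most
$$4\epsilon\Pi_k-\frac12\sum_{t\in R_k}d^2(\widehat u_t,p_k).\tag{A9}$$

*(d) Cost on a nonempty $A_j$ with $j\in\mathcal M$.* Write $\{j,j+1\}=\{k,i\}$, where $A_j\subset J_k$ and $A_j\subset I_i\cap J_i'$. If $i\notin\mathcal S$, apply (A3) with $u=\bar y_{A_j}$. Using $\theta_i\ge|A_j|/n_i$, (A7) and (A8), we get
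$$c(A_j,w_i)-c(A_j,p_i)\le\frac1\lambda\Big[G(A_j)+8\Big(\frac{|A_j|}{n_i}\Big)^{1-\lambda}G(B_i)\Big]+O(\eta X_i).$$
If $i\in\mathcal S$, the left side is zero. Let $\widehat u$ be the old fit on $A_j$. By (A1) and (A5),
$$c(A_j,p_i)-c(A_j,\widehat u)\le-\frac{x_j}4+2G(A_j)+\frac12|A_j|\,d^2(\widehat u,p_k).$$
If $k\notin\mathcal S$, then $\widehat u=\bar y_{J_k}$, and the last term is $O(\eta X_k)$ by (A7). If $k\in\mathcal S$, the last term is cancelled by the part of the sum in (A9) over the mirror image of $A_j$.

Since $\sum_kX_k=2\sum_{j\in\mathcal M}x_j$, the error terms total $O(\eta\sum_{j\in\mathcal M}x_j)$. Choose $\eta$ so that they are at most $\frac18\sum_{j\in\mathcal M}x_j$. By optimality, the total change is non-negative. Setting $N_j=0$ when $A_j$ is empty, we obtain
$$\sum_{k\in\mathcal S}\Pi_k+\sum_{j\in\mathcal M}x_j\le\frac{64}\lambda\sum_{j\in\mathcal M}N_j.\tag{A10}$$

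**Step 5: conclusion.** Take $\mathcal M=\mathcal M_0$ and $\lambda=1$. By (E2), $N_j\le\epsilon(2\pi_j+x_j)$. By the definition of $\mathcal M_0$,
$$\sum_{j\in\mathcal M_0}\pi_j\le\sum_{j\in\mathcal M_0}x_j+2\sum_{k\in\mathcal S}\Pi_k.$$
So the right side of (A10) is at most $256\epsilon<1$ times the left side. Both sides vanish, which forces $\mathcal S=\mathcal M_0=\emptyset$. Therefore $\widehat K=K^\star$ and $\widehat t_j=s_j$. We may now take $\mathcal M=\{j\}$ in (A10), which gives (A4). □

## Appendix B: Proof of Theorem 1

### B.1 | Maximal Inequalities

Unless stated otherwise, sums over $m$ run over $1,2,4,\dots$. For homogeneous $I$, the bound $\log(1+x^2)\le\min(x^2,x)$ for $x\ge0$ gives
$$G(I)\le|I|\log\Big(1+\frac{\|S_I\|^2}{|I|^2}\Big)\le\min\Big\{\frac{\|S_I\|^2}{|I|},\ \|S_I\|\Big\}.\tag{B1}$$

Inequality (B2) below is the classical bound of Rademacher, Menshov and Móricz (1976). Inequality (B3) uses the logarithm in (B1) to avoid a logarithmic loss when $(q,h)=(2,1)$.

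**Lemma 2.** Let $W$ be homogeneous, and take maxima over its subintervals. If $qh>2$, then
$$\mathbb E\max_{I\subset W}\|S_I\|^q\le C(\sigma^2|W|^h)^{q/2}.\tag{B2}$$
If $(q,h)=(2,1)$, then (B2) holds with an extra factor $\log^2(2|W|)$, and for $x>0$,
$$\mathbb P\Big(\max_{I\subset W}G(I)>x\Big)\le\frac{C\sigma^2|W|}{x\max(x,1)}.\tag{B3}$$

*Proof.* Every subinterval of $W$ is a disjoint union of dyadic blocks of $W$, with at most two of each length. There are at most $|W|/m$ blocks of length $m$. The $L^q$ norm of $\max_I\|S_I\|$ is thus at most $2\sum_{m\le|W|}(|W|/m)^{1/q}\sigma m^{h/2}$. This proves both versions of (B2).

For (B3), put $\mu=\max(x,1)$ and $z_m=(x/14)\min(m/\mu,\mu/m)^{1/2}$, so that $2\sum_mz_m\le x$. By convexity, $G$ is subadditive over partitions of an interval. It therefore suffices to bound the probability that some block of some length $m$ has $G>z_m$.

For $m\ge\mu$, (B1) and Markov's inequality bound this probability by $C\sigma^2|W|/(x\sqrt{m\mu})$. For $m<\mu$, we have $\mu=x$, and such a block satisfies
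$$\|S_I\|^2>m^2(e^{z_m/m}-1)\ge m^2(z_m/m)^6/720=x^3/(Cm).$$
The probability is then at most $C\sigma^2|W|m/x^3$. Summing the two geometric series gives (B3). □

### B.2 | Proof of Part (i)

Let $m_0$ be the smallest power of two with $\pi(m_0)\le m_0$. The condition $C_0\pi(n)\le n$ ensures that $m_0\le n$.

*Condition (E1).* First let $qh>2$. Each homogeneous interval with $m\le|I|<2m$ lies in one of at most $2n/m$ homogeneous windows of length at most $3m$. If it violates (E1), then $G(I)>\epsilon\pi(m)/2$, and (B1) gives $\|S_I\|^2\ge\pi(m)\max\{m,\pi(m)\}/C$. By (B2), the failure probability is at most $C\sum_{m\le n}T_m$, where
$$T_m=\frac nm\left(\frac{\sigma^2m^h}{\pi(m)\max\{m,\pi(m)\}}\right)^{q/2}.$$
The terms with $m\ge m_0$ sum to $\mathcal R_n(\pi)$. For $m<m_0$, we have $\pi(m)>m_0/2$ and $\pi(m)\ge\pi(m_0)$. Hence $T_m\le C(m/m_0)^{qh/2-1}T_{m_0}$, and these terms sum to at most $CT_{m_0}$.

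If $(q,h)=(2,1)$ and $\pi\equiv\beta$, apply (B3) to each regime. Since $m_0\le2\max(\beta,1)$, the failure probability is at most $C\sigma^2n/(\beta m_0)\le C\mathcal R_n(\pi)$.

*Condition (E2).* For constant $\pi$, it follows from (E1). Otherwise $h>1$. Put $L_j=\max(n_j,n_{j+1})$. Anchored intervals with length in $[m,2m)$ lie in two homogeneous windows of length at most $2m$. Apply (B1) and (B2) to these windows and to $B_j,B_{j+1}$. The probability that (E2) fails at $j$ is at most
$$C\sum_{m\le L_j}\Big(\frac{\sigma^2m^{h-1}}{\pi(L_j)}\Big)^{q/2}\le C\Big(\frac{\sigma^2L_j^{h-1}}{\pi(L_j)}\Big)^{q/2}.$$
At most $2n/m$ indices $j$ have $L_j\in[m,2m)$. If there is one, then (5) and $\delta_j^2\le2$ give $\pi(m)\le2\pi(\ell_j)\le4\ell_j/C_0\le m$. So this $m$ occurs in (4), and the sum over $j$ is at most $C\mathcal R_n(\pi)$. By Proposition 2, $\widehat K=K^\star$ on $\mathcal E$. □

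### B.3 | Proof of Part (ii)

For $z>0$, split the lengths $|I|\ge r$ into ranges $[m,2m)$ with $m=r,2r,4r,\dots$. In each range, $G(I)\ge z|I|$ implies $\|S_I\|^2\ge zm^2$ and $G(I)\ge zm$. Applying Lemma 2 and summing over $m$ gives
$$\mathbb P\big(\exists I\text{ anchored at }t_j^\star:\ |I|\ge r,\ G(I)\ge z|I|\big)\le C\kappa'\Big(\frac{\sigma^2}{zr^{2-h}}\Big)^{q/2}.\tag{B4}$$
Here $\kappa'=1$ if $qh>2$. If $(q,h)=(2,1)$, then (B2) allows $\kappa'=\log^2(2r)$ and (B3) allows $\kappa'=1/z$.

Take $\lambda=2-h$ and $z=\lambda\delta_j^2/128$. By (A4), if $\mathcal E$ holds and $|A_j|\ge r$, then either $G(A_j)\ge z|A_j|$, or $G(B_i)\ge zr^{2-h}n_i^{h-1}$ for some $i\in\{j,j+1\}$. The first event is covered by (B4). The second is covered by Markov's inequality, because $\mathbb E\,G(B_i)^{q/2}\le(\sigma^2n_i^{h-1})^{q/2}$. This proves (6). □

## Appendix C: Proofs of Proposition 1 and Theorem 2

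Only two coordinates are used. For $a\in[-1,1]$, write $p(a)=\big(\frac{1+a}2,\frac{1-a}2\big)$. Then $d(p(a),p(b))\ge|a-b|/2$. If $y_t=p(f_t)$ on an interval $I$ with true mean $p(a)$, where $|a|<1$, then
$$\|S_I\|^2=\frac{\big(\sum_{t\in I}(f_t-a)\big)^2}{1-a^2}.\tag{C1}$$

### C.1 | Proof of Proposition 1

Let $\mathbb P(L\ge x)=x^{h-3}$ for integers $x\ge1$, so that $\mathbb EL<\infty$. A *cycle* consists of $L$ copies of one symbol followed by $L$ copies of the other, in an order chosen by a fair coin. Concatenate independent cycles and take the stationary version of this renewal process. Its mean is $p(0)$.

The cycle covering a given time has a size-biased half-length $L^*$, with
$$\mathbb P(L^*\ge x)=\mathbb E[L\mathbf 1_{L\ge x}]/\mathbb EL\le Cx^{h-2}.$$
Complete cycles contribute zero to $S_I$, and at most two cycles are cut by $I$. By (C1),
$$\mathbb E\|S_I\|^2\le4\,\mathbb E\min(L^*,|I|)^2\le C\sum_{x=1}^{|I|}x^{h-1}\le C|I|^h.$$

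By the law of large numbers, there is $a>0$ such that, with probability tending to one, the first $\lfloor an\rfloor$ cycles starting after time $1$ lie in $I_1$. The number of these cycles with $L>3\beta_n$ is binomial, with mean at least $\lfloor an\rfloor(3\beta_n+1)^{h-3}\to\infty$. It therefore diverges in probability.

Each such cycle in $I_1$ has an estimated change-point in its interior. Otherwise the fit would be constant on it and cost at least $2L\log2>3\beta_n$ there. Cutting at its two ends and its midpoint would remove this cost and add at most $3\beta_n$ to the penalty. Hence $\widehat K\to\infty$ in probability. □

### C.2 | Proof of Theorem 2

For a profile $f=(f_t)$, let $Q_f$ be the law of the deterministic signal $y_t=p(f_t)$. It satisfies Assumption 1. In each part, let $e$ denote the supremum to be bounded below.

*Part (i).* Keep the scales of (4) with $16C_0\pi(m)\le m\le n/4$. The power of two in $(n/8,n/4]$ is kept. Only boundedly many scales are discarded, because $\pi(m)/m$ at least halves when $m$ doubles. Consecutive terms of (4) differ by a factor of at most $2^q$. The kept scales thus contribute at least $\mathcal R_n(\pi)/C$.

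For each kept $m$, set $\alpha_m^2=4C_0\pi(m)/m\le1/4$, and take $\lfloor n/(4m)\rfloor$ disjoint blocks of length $4m$. For each block, define two profiles $\pm f$, where $f$ equals $0,\alpha_m,-\alpha_m,0$ on the four quarters of the block and zero elsewhere. Each of the laws $Q_{\pm f}$ has three changes and belongs to $\mathcal P(\pi)$.

Form a mixture $P_0$ by giving each of these laws the weight
$$\omega_m=\frac{\gamma}{\max\{1,\mathcal R_n(\pi)\}}\Big(\frac{\sigma^2m^{h-1}}{\pi(m)}\Big)^{q/2},$$
and giving the remaining weight to $Q_0$. The constant $\gamma\le1$ is chosen below. The total weight $\Omega$ of the nonzero profiles satisfies $\gamma\min\{1,\mathcal R_n(\pi)\}/C\le\Omega\le1$.

By symmetry, the mean under $P_0$ is constantly $p(0)$. At each scale, at most four profiles have a nonzero sum over a given interval $I$, and each such sum is at most $\alpha_m\min(m,|I|)$ in absolute value. By (C1),
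$$\mathbb E_{P_0}\|S_I\|^q\le C\gamma\sigma^q\sum_m\big(m^{h-2}\min(m,|I|)^2\big)^{q/2}\le C\gamma(\sigma^2|I|^h)^{q/2}.$$
For small enough $\gamma=\gamma(q,h)$, the law $P_0$ thus belongs to $\mathcal P(\pi)$ and has $K^\star=0$. Consequently,
$$e\ge P_0(\widetilde K=3)\ge\Omega(1-e),$$
so $e\ge\Omega/2$.

*Part (ii).* Choose $\alpha\le\delta$ with $d(p(\alpha),p(-\alpha))=\delta$. Let $f$ alternate between $\alpha$ and $-\alpha$, with changes at $\ell,2\ell,\dots,K\ell$. Put $g_j=-2f\mathbf 1_{(j\ell,\,j\ell+2r]}$. The profile $f+g_j$ has its $j$th change delayed by $2r$, and $Q_{f+g_j}$ belongs to the class. Define
$$P_0=(1-2K\omega)Q_f+\omega\sum_{j=1}^K\big(Q_{f+g_j}+Q_{f-g_j}\big),\qquad\omega=\frac12\min\Big\{\frac1K,\Big(\frac{\sigma^2}{16\delta^2r^{2-h}}\Big)^{q/2}\Big\}.$$
All profiles are bounded by $3\alpha\le1/2$, and $P_0$ has mean $p(f_t)$. A homogeneous interval meets the support of at most one $g_j$, so (C1) gives
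$$\mathbb E_{P_0}\|S_I\|^q\le2\omega\big(8\delta^2\min(|I|,2r)^2\big)^{q/2}\le(\sigma^2|I|^h)^{q/2}.$$
Thus $P_0$ belongs to the class. An estimate at distance less than $r$ from $j\ell+2r$ is at distance more than $r$ from $j\ell$. Hence $e\ge K\omega(1-e)$, and $e\ge K\omega/2$.

*Categorical data.* Carry out both constructions with $\sigma/2$ in place of $\sigma$. Replace each $Q_f$ by the law of independent one-hot vectors with means $p(f_t)$. All profiles are bounded by $1/2$. By the inequalities of Hoeffding and Minkowski, the replacement adds at most $C_q|I|^{1/2}$ to the $L^q$ norm of $\|S_I\|$, where $C_q$ depends only on $q$. Assumption 1 therefore holds when $\sigma\ge2C_q$, and the rest of the argument is unchanged. □

## Appendix D: Proofs of the Corollaries

### D.1 | Proof of Corollary 1

Suppose first that $\beta_n=o(n)$. If $\beta_n<1$, then $\mathcal R_n\ge n\sigma^q$. For $\beta_n\ge1$, summing (4) gives
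$$\mathcal R_n\asymp\begin{cases}n\beta_n^{-1-q(2-h)/2}&\text{if }q(h-1)<2,\\ n\beta_n^{-q/2}\log(n/\beta_n)&\text{if }q(h-1)=2,\\ (n^{h-1}/\beta_n)^{q/2}&\text{if }q(h-1)>2.\end{cases}$$
So $\mathcal R_n\to0$ if and only if $\beta_n/b_n\to\infty$. To check the middle case, fix $a\in(h-1,1)$. Both conditions hold along indices with $\beta_n\ge n^a$, and $\log(n/\beta_n)\asymp\log n$ along the others.

In a fixed design, the hypotheses of Theorem 1 hold for large $n$. This proves sufficiency and the $O_{\mathbb P}(1)$ bound.

If $\mathcal R_n\not\to0$, use the laws $P_0$ from the proof of Theorem 2(i). They form a fixed design with $K^\star=0$. Each nonzero deterministic profile, viewed as a model in its own right, has $G\equiv0$. Proposition 2 then gives $\widehat K=3$ on that profile. Hence $P_0(\widehat K\ne0)\ge\Omega\not\to0$.

Finally, suppose that $\beta_n\ge an$ along a subsequence, for some $a\in(0,1)$. Take the deterministic signal that changes from $p(\alpha)$ to $p(-\alpha)$ at $\lfloor n/2\rfloor$, with $0<\alpha^2<a$. Segmenting it lowers the cost by at most $n\,\mathrm{KL}(p(\alpha)\|p(0))\le n\alpha^2<\beta_n$. Thus $\widehat K=0$ along the subsequence, and consistency fails. □

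### D.2 | Proof of Corollary 2

The hypotheses of Theorem 1 hold for large $n$. In view of part (ii), it suffices to show that $\mathbb P(\mathcal E)\to1$.

By (B1), condition (E1) holds if $\|S_I\|^2\le\epsilon\beta_nn$ for all homogeneous $I$. Applying (B2) to each regime shows that this has probability tending to one.

For (E2), note that $\pi_j\ge\beta_n\to\infty$ and $G(B_k)=O_{\mathbb P}(n^{h-1})=o_{\mathbb P}(\beta_n)$. Fix $r$. Homogeneous intervals shorter than $r$ satisfy $G(I)\le r\log(1/p_{\min})$, where $p_{\min}$ is the smallest positive entry of the $p_k$. This is less than $\epsilon\beta_n$ for large $n$. For longer anchored intervals, apply (B4) with $z=\epsilon\delta_j^2$. The resulting failure probability tends to zero as $r\to\infty$, uniformly in $n$. Hence $\mathbb P(\mathcal E)\to1$. □
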